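# Identifying a Linear Causal Effect without the Graph: A Complete Invariance Test under Arbitrary Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with hidden confounding, a treatment effect can be estimated with an adjustment set, an instrument, or proxies. When the graph is unknown, existing methods look for such variables by testing particular patterns in the covariance matrix. These methods leave open exactly when the covariance matrix determines the effect. We settle this question for pre-treatment features, any number and arrangement of hidden variables, and any (possibly empty) set of known parents of the treatment. Following an idea of Shah, Shanmugam and Ahuja, we use the known parents to generate synthetic environments. We show that a number is a possible value of the effect if and only if the constraints on the covariance matrix are invariant across the environments built from that number. The possible values form either one point or the whole real line. In the first case, the effect is zero or a ratio of two derivatives of a single constraint. The result holds both for rank constraints and for all polynomial constraints. For the latter, identifiability can be decided from any faithful candidate graph in randomized polynomial time. The latter are also strictly more powerful: in models with $k$ confounders, they succeed with $k+\sqrt{2k}+O(1)$ features, whereas rank constraints require at least $2k$.

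## 1 Introduction

Linear structural equation models are a standard tool for estimating treatment effects from observational data. They allow hidden confounding to be removed by covariate adjustment, by instrumental variables, or by proxies of the confounders (Kuroki and Pearl, 2014). Each strategy requires the analyst to know which features play which role. That knowledge usually comes from a directed acyclic graph (DAG) that includes the hidden variables, and such a graph is rarely available.

The alternative is to let the data assign the roles. Conditional independences can certify an adjustment set (Entner et al., 2013; Shah et al., 2022). Under further assumptions, vanishing minors of the covariance matrix can suggest instruments (Silva and Shimizu, 2017) or proxies (Kummerfeld et al., 2024; Xie et al., 2024). But when these tests fail, some other pattern might still reveal the effect. And when a test for instruments succeeds, an unsuspected hidden variable may still make the estimate wrong.

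One could try to list all graphs that explain the data and solve the identification problem in each. However, there are infinitely many such graphs, and we know of no description of their equivalence classes. This leads to our question: *with the graph and the hidden variables unknown, exactly when does the covariance matrix determine the effect, and by what formula?*

### 1.1 Our Contributions

Shah et al. (2022) observed that a known parent of the treatment can stand in for an experiment. They generate artificial environments from that parent, and show that invariance across them is equivalent to the back-door criterion. We use this idea to test a candidate *value of the effect*, and obtain the following.

1. **A complete criterion.** A value passes our invariance test if and only if it is the effect in some faithful model with the observed covariance matrix. Either one value passes, and it has an explicit formula, or all values pass (Theorems 1 and 2, Corollary 1).
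2. **The reach of instrument discovery.** If the treatment and the outcome have a direct edge and a confounder of their own, no constraint identifies the effect without a known parent. With one known parent, the classical tetrad test becomes sound (Corollary 2).
3. **A criterion on the graph.** The effect is identified if and only if adding a specified set of edges raises the dimension of the model (Theorem 3).
4. **A separation from rank-based methods.** In two families with $k$ confounders, we find the exact number of features required. For large $k$ it is about half of what any rank-based method needs (Theorem 4).
5. **An estimator.** One procedure attains the parametric rate when the effect is identified, and abstains otherwise (Theorem 5).

### 1.2 Outline

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the main results, Section 5 the algorithms, and Section 6 the limitations. The proofs of the theorems are in the Appendix.

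## 2 Related Work

### 2.1 Identification with a known graph

For a given graph, sufficient conditions for identification include the half-trek criterion (Foygel et al., 2012) and its extensions to explicit hidden variables (Barber et al., 2022; Sturma and Drton, 2025; Hochsprung et al., 2026). Our question is different, because the effect must agree across all graphs that explain the data. For example, a single instrument identifies the effect in its own graph, but the data cannot certify that graph.

### 2.2 Identification with an unknown graph

Complete answers are known when only conditional independences are used (Entner et al., 2013; Jaber et al., 2019). They do not cover instruments or proxies.

The closest work is Silva and Shimizu (2017), who study our setting of linear DAGs with hidden variables and pre-treatment features. They search for instruments using tetrad constraints and non-Gaussianity. They show that a hidden *choke point* between the candidate instruments and the treatment can defeat this search, and their preprint leaves the use of background knowledge about choke points to future work. The competing models in our Theorem 2 generalize their example.

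Kummerfeld et al. (2024) select proxies for one confounder. Xie et al. (2024) allow a known number $k$ of confounders affecting all variables, and require at least $2k$ proxies. Zhang et al. (2020) interleave structure learning with identification to exploit Verma constraints. These works give sufficient conditions. To our knowledge, no necessary and sufficient condition was known for arbitrary hidden structure, even for rank constraints.

Another line of work studies or learns graphs up to equality of their polynomial constraints, within restricted classes (van Ommen and Mooij, 2017; Ng et al., 2024; Asiaee et al., 2026). Theorem 3 says when an effect read from such a graph can be trusted. Dai et al. (2026) characterize equivalence under arbitrary hidden structure for non-Gaussian errors, where more than the covariance matrix is available.

### 2.3 Invariance and derivatives of constraints

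Generating environments from a known parent is due to Shah et al. (2022). Gradients of the constraints at a generic point are used to prove uniqueness in rigidity theory, where they are called stresses (Connelly, 2005; Gortler et al., 2010). Theorem 1 uses them in the same spirit. The count in Theorem 4 is a variant of the dimension formula for factor analysis (see Drton et al., 2007).

## 3 Problem Formulation

**Notations.** The observed variables are $\mathcal V=\{x_1,\dots,x_p,t,y\}$, consisting of the features, the treatment and the outcome. Their covariance matrix is $\Sigma=(\sigma_{uv})$. We write $\Sigma_{A,B}$ for the submatrix with rows $A$ and columns $B$, and $\sigma_{uv\cdot z}$ for a partial covariance. Polynomials in $\Sigma$ have one indeterminate for each unordered pair, and $\partial_{uv}$ is the corresponding partial derivative.

### 3.1 Linear Models with Hidden Variables

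**Definition 1** (Model). A model consists of a finite DAG $\mathcal G$ whose vertices include $\mathcal V$, and equations
$$v=\sum_{u\to v}\lambda_{uv}\,u+\varepsilon_v .$$
The coefficients $\lambda_{uv}$ are non-zero. The errors are independent centered Gaussians with variances $\omega_v>0$. The *effect* $\beta$ is the sum, over directed paths from $t$ to $y$, of the products of the coefficients.

Hidden vertices may have any parents and children. The covariance matrix $\Sigma_{\mathcal G}(\theta)$ of $\mathcal V$ and the effect are polynomials in $\theta=(\lambda,\omega)$ with integer coefficients. We evaluate these polynomials at all real $\theta$.

**Assumption 1.** The treatment has no observed descendant other than possibly $y$, and $y$ has no observed descendant.

**Assumption 2.** A set $K$ of features is given, and $\mathcal G$ contains the edge $w\to t$ for each $w\in K$.

We call a graph or model *admissible* if it satisfies both assumptions. The set $K$ may be empty. A known parent may be confounded with any variable and may affect $y$ directly.

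### 3.2 Constraints and the Identified Set

We treat two classes $\mathcal F$ of polynomials together. The class $\mathcal F_{\rm rank}$ consists of the minors $\det\Sigma_{A,B}$. The class $\mathcal F_{\rm all}$ consists of all polynomials with rational coefficients. The members of $\mathcal F$ that vanish at $\Sigma$ are its *constraints*, denoted by $\mathcal F(\Sigma)$. A graph *entails* $f$ if $f(\Sigma_{\mathcal G}(\theta))=0$ for all $\theta$.

**Definition 2** (Faithfulness). A model with covariance matrix $\Sigma$ is *$\mathcal F$-faithful* if its graph entails every $f\in\mathcal F(\Sigma)$. It is *generic* if the coordinates of $\theta$ are algebraically independent over $\mathbb Q$.

For $\mathcal F_{\rm rank}$, this is the rank faithfulness assumed by Silva and Shimizu (2017) and Xie et al. (2024). A generic model is faithful for both classes. In every graph, almost every $\theta$ is generic.

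**Definition 3** (Identified set). The set $\mathrm{Id}_{\mathcal F}(\Sigma)$ consists of the effects of all admissible $\mathcal F$-faithful models with covariance matrix $\Sigma$. The effect is *$\mathcal F$-identified* if this set is a single point.

## 4 Main Results

Throughout, $\mathcal F$ is either class, and $\Sigma$ comes from an admissible $\mathcal F$-faithful model with graph $\mathcal G$ and effect $\beta$.

**Synthetic environments.** Fix a candidate value $b$. From the known parents and independent noise $\eta$ of variance $s$, generate
$$e=\sum_{w\in K}\delta_w w+\eta,\qquad t'=t+e,\qquad y'=y+be+\gamma b\,t'.$$
If the effect were $b$, this would be the result of shifting the treatment by $e$ and multiplying its effect by $1+\gamma$. Let $\Sigma^b(\delta,s,\gamma)$ be the covariance matrix of $(x_1,\dots,x_p,t',y')$. It can be computed from $\Sigma$.

**Invariance testing.** We call $b$ *invariant* if every $f\in\mathcal F(\Sigma)$ vanishes at every $\Sigma^b(\delta,s,\gamma)$.

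The test has a first-order form. Call the replacement of $v$ by $v+\gamma u$ a *shear* $u\to v$. The derivative of a polynomial along this shear at $\gamma=0$ is given by the operator
$$D_{u\to v}=2\sigma_{uv}\,\partial_{vv}+\sum_{z\neq v}\sigma_{uz}\,\partial_{vz}.$$
The *invariance equations* for $b$ are, for all $f\in\mathcal F(\Sigma)$ and $w\in K$,
$$\partial_{tt}f(\Sigma)+b\,\partial_{ty}f(\Sigma)=0, \tag{1}$$
$$D_{w\to t}f(\Sigma)+b\,D_{w\to y}f(\Sigma)=0, \tag{2}$$
$$b\,D_{t\to y}f(\Sigma)=0. \tag{3}$$
Equation (2) uses a known parent. Equation (1) uses the treatment's own error, which acts as a parent that is always present. We call a constraint *informative* if the coefficient of $b$ is non-zero in at least one of its equations.

**Sufficient condition.** One informative constraint determines the effect, whatever graph produced it. The proof is in Appendix A.

**Theorem 1.** *The effect $\beta$ is invariant, and every invariant value solves (1)–(3). Hence, for every $f\in\mathcal F(\Sigma)$ and $w\in K$,*
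$$\beta=-\frac{\partial_{tt}f(\Sigma)}{\partial_{ty}f(\Sigma)}\qquad\text{and}\qquad \beta=-\frac{D_{w\to t}f(\Sigma)}{D_{w\to y}f(\Sigma)},$$
*each whenever its denominator is non-zero. If $D_{t\to y}f(\Sigma)\ne0$, then $\beta=0$.*

**Necessary condition.** Without an informative constraint, the distribution says nothing about the effect. The proof is in Appendix B.

**Theorem 2.** *Suppose no $f\in\mathcal F(\Sigma)$ is informative.*

*(a) Every real $b$ is the effect of an admissible $\mathcal F$-faithful model with covariance matrix $\Sigma$. This model has the same equations as the true model for the features and their ancestors.*

*(b) If $\mathcal F=\mathcal F_{\rm all}$ and the true model is generic, then all but countably many $b$ are effects of admissible generic models with covariance matrix $\Sigma$.*

**Remark 1.** The competing models reproduce $\Sigma$ exactly, so inequality constraints cannot exclude them. By (a), knowing the entire causal model of the features would not exclude them either. By (b), they do not rely on fine-tuned parameters.

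**Equivalence.** Together, the two theorems determine the identified set.

**Corollary 1.** *For a real number $b$, the following are equivalent:*

*(i) $b\in\mathrm{Id}_{\mathcal F}(\Sigma)$;*

*(ii) $b$ is invariant;*

*(iii) $b$ solves the invariance equations.*

*Thus $\mathrm{Id}_{\mathcal F}(\Sigma)=\{\beta\}$ if some constraint is informative, and $\mathrm{Id}_{\mathcal F}(\Sigma)=\mathbb R$ otherwise.*

*Proof.* Theorem 1, applied to a model with effect $b$, gives (i)⇒(ii). It also gives (ii)⇒(iii). Assume (iii). If some constraint is informative, then $b=\beta$. Otherwise Theorem 2(a) gives (i). ∎

**Illustrative examples.** Suppose a feature $w$ is independent of $y$ given $t$ and a set $z$ of features. Then $f=\det\Sigma_{(z,t,w),(z,t,y)}$ is a constraint. If $\sigma_{wt\cdot z}\ne0$, equation (1) gives
$$\beta=\frac{\sigma_{wy\cdot z}}{\sigma_{wt\cdot z}}=\frac{\sigma_{ty\cdot z}}{\sigma_{tt\cdot z}},$$
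which is adjustment for $z$.

If instead $\det\Sigma_{(t,x_1,x_2),(t,y,x_3)}=0$, equation (1) gives
$$\beta=\frac{\det\Sigma_{(x_1,x_2),(y,x_3)}}{\det\Sigma_{(x_1,x_2),(t,x_3)}}$$
whenever the denominator is non-zero. This is a proxy formula, obtained with no assumption on the number of confounders.

**Comparison with Silva and Shimizu (2017).** Their choke-point example shows that tetrad constraints do not certify instruments. Part (a) below extends this to all constraints. Part (b) shows that one known parent removes the obstacle.

**Corollary 2.** *(a) Suppose $K=\varnothing$, and $\mathcal G$ contains $t\to y$ and a hidden source $u$ whose children are exactly $t$ and $y$. Then $\mathrm{Id}_{\mathcal F}(\Sigma)=\mathbb R$, however many valid instruments $\mathcal G$ has.*

*(b) Let $w\in K$, let $w'$ be another feature, and let $z$ be a set of further features. If $\sigma_{wt\cdot z}\sigma_{w'y\cdot z}=\sigma_{wy\cdot z}\sigma_{w't\cdot z}$ and $\sigma_{w't\cdot zw}\neq0$, then $\beta=\sigma_{w'y\cdot zw}/\sigma_{w't\cdot zw}$.*

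*Proof.* (a) Let $f\in\mathcal F(\Sigma)$, so that $f\circ\Sigma_{\mathcal G}\equiv0$. Differentiating in $\lambda_{ty}$ gives $D_{t\to y}f(\Sigma)=0$. Differentiating in $\omega_y$ gives $\partial_{yy}f(\Sigma)=0$. Differentiating in $\omega_u$ then gives (1) with $b=\beta+\lambda_{uy}/\lambda_{ut}\ne\beta$. As $\beta$ also solves (1), we get $\partial_{ty}f(\Sigma)=0$. So no constraint is informative.

(b) The hypothesis says that $f=\det\Sigma_{(z,w,w'),(z,t,y)}$ vanishes. With $\Delta=\det\Sigma_{(z,w),(z,w)}>0$, we have $D_{w\to t}f=\Delta\,\sigma_{w'y\cdot zw}$ and $D_{w\to y}f=-\Delta\,\sigma_{w't\cdot zw}$. Now apply (2). ∎

**A criterion on the graph.** Let $\dim\mathcal G$ be the maximal rank of the Jacobian of $\Sigma_{\mathcal G}$. Form $\mathcal G^+$ by adding to $\mathcal G$ a new hidden common parent of $t$ and $y$, together with the edges $t\to y$ and $w\to y$ ($w\in K$) where they are absent. The proof of the next result is in Appendix C.

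**Theorem 3.** *In an admissible $\mathcal F_{\rm all}$-faithful model, the effect is $\mathcal F_{\rm all}$-identified if and only if $\dim\mathcal G^+>\dim\mathcal G$.*

A statement about infinitely many competing graphs is thus decided by comparing two.

**Comparison with rank-based methods.** For $r\in\{1,2\}$, $p\ge r$ and $k\ge1$, define $\mathcal H_r$ as follows. It has $k$ hidden sources, each a parent of every observed variable. It has the edges $t\to y$ and $x_i\to t$ for $i\le r$.

- For $r=1$ there is nothing more, and $K=\varnothing$. This graph belongs to the class studied by Xie et al. (2024).
- For $r=2$ there is a further hidden source whose children are $t$ and $y$, and $K=\{x_1\}$. By Corollary 2(a), the known parent is indispensable here.

**Theorem 4.** *In a generic model on $\mathcal H_r$, the effect is $\mathcal F_{\rm all}$-identified if and only if*
$$p\ \ge\ k+\tfrac12\big(\sqrt{8k+16r+9}-3\big).$$
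*If $p\le2k-1$, no minor of $\Sigma$ vanishes, so the effect is not $\mathcal F_{\rm rank}$-identified.*

The proof is in Appendix D. For $r=1$, $k=3$ and $p=5$, the effect is identified although no conditional independence, tetrad or other rank constraint holds. For $k=100$, it is identified from 113 features, while rank constraints need at least 200.

## 5 Algorithms

### 5.1 Testing a Candidate Graph

Suppose a structure learning method returns an admissible graph that carries an $\mathcal F_{\rm all}$-faithful model of $\Sigma$. It need not be the true graph. Theorem 3 applies to it all the same.

> **Algorithm 1: Deciding identifiability.**
> *Input:* $\mathcal G$, $K$, and an error exponent $j$.
> 1. Form $\mathcal G^+$ and let $m$ be its number of vertices.
> 2. Draw the parameters of both graphs independently and uniformly from $\{1,\dots,2^{j+2}m^3\}$.
> 3. Report "identified" if the Jacobian of $\Sigma_{\mathcal G^+}$ has larger rank than that of $\Sigma_{\mathcal G}$, and "not identified" otherwise.

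The Jacobians are integer matrices of polynomial bit length. They are obtained by inverting a unitriangular matrix and multiplying matrices, so the running time is polynomial in $m$ and $j$. Their minors have degree at most $2m^3$. By the Schwartz–Zippel lemma, each rank falls below its maximum with probability at most $2^{-j-1}$. Hence the error probability is at most $2^{-j}$. When the effect is identified, any faithful fit of the candidate graph gives its true value.

### 5.2 Constraint Search

No graph is needed for estimation. List all triples $(f,P,Q)$ such that $f\in\mathcal F$ and $P+bQ=0$ is one of the equations (1)–(3) for $f$. The list is finite for $\mathcal F_{\rm rank}$ and countable for $\mathcal F_{\rm all}$.

> **Algorithm 2: Effect estimation by constraint search.**
> *Input:* the sample covariance $\hat\Sigma$ of $n$ independent observations, and a budget $m_n$.
> 1. Among the first $m_n$ triples, find the first with $|f(\hat\Sigma)|\le n^{-1/3}<|Q(\hat\Sigma)|$.
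> 2. Return $-P(\hat\Sigma)/Q(\hat\Sigma)$. If there is no such triple, abstain.

Say that Algorithm 2 *succeeds* at a model if it returns $\beta+O_{\mathbb P}(n^{-1/2})$ when the effect is $\mathcal F$-identified, and otherwise abstains with probability tending to one.

**Theorem 5.** *For $\mathcal F_{\rm rank}$ with the whole list, Algorithm 2 succeeds at every admissible rank-faithful model. For $\mathcal F_{\rm all}$, there is a sequence $m_n$, not depending on the graph, with which it succeeds for every admissible graph and almost every $\theta$.*

The proof is in Appendix E. By Theorem 2, no estimator that is consistent over the faithful models can answer where Algorithm 2 correctly abstains.

## 6 Conclusion and Discussion

We determined the identified set of a treatment effect in linear models with pre-treatment features and unknown hidden structure. It is the set of values that leave the constraints of the data invariant across synthetic environments.

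**Assumption 1.** Observed mediators are not covered. With them, a shift of the treatment moves several observed variables, and the construction in Appendix B no longer applies.

**Other information.** The positive results use only covariances, and do not need Gaussian errors (Theorem 5 needs finite fourth moments). Theorem 2 concerns Gaussian models, or methods that use only the covariance matrix. Non-Gaussian errors, or restrictions on the hidden variables, can identify effects that our test does not.

**Cost and uniformity.** Algorithm 2 is an exhaustive search, and its budget for $\mathcal F_{\rm all}$ is not explicit. Its guarantee is pointwise, as is usual under faithfulness (Robins et al., 2003). Finding an informative constraint efficiently from data remains open.

# Appendix

**Organization.** Appendices A to E prove Theorems 1 to 5 in order.

We use two standard algebraic facts. The rational polynomials entailed by $\mathcal G$ form an ideal $I(\mathcal G)$. It is prime, being the kernel of a homomorphism into $\mathbb Q[\theta]$.

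- **(F1)** Polynomials over $\mathbb Q$ are algebraically independent if and only if their Jacobian has full row rank at some point. Hence $\dim\mathcal G$ is the transcendence degree of $\mathbb Q[\sigma]/I(\mathcal G)$.
- **(F2)** If $I'\subseteq I$ are prime ideals of $\mathbb Q[\sigma]$, then $I'=I$ if and only if the quotients have the same transcendence degree.

## A Proof of Theorem 1

Substitute the structural equations into that of $y$, stopping at $t$. This gives
$$y=\beta t+y_0. \tag{4}$$
Here $y_0$ is the sum of the errors $\varepsilon_v$, $v\ne t$, each weighted by the paths from $v$ to $y$ that avoid $t$. So $y_0$ involves neither $\varepsilon_t$ nor any edge at $t$, and it contains $\varepsilon_y$ with coefficient one.

Now change the parameters. Add $\delta_w$ to $\lambda_{wt}$ for $w\in K$, which Assumption 2 permits. Add $\eta$ to $\varepsilon_t$. Multiply all coefficients out of $t$ by $1+\gamma$.

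The features and the parents of $t$ are not descendants of $t$, so they are unchanged. The treatment becomes $t+e=t'$. By (4), the outcome becomes
$$(1+\gamma)\beta t'+y_0=y+\beta e+\gamma\beta t'.$$
Thus $\Sigma^\beta(\delta,s,\gamma)$ is a value of $\Sigma_{\mathcal G}$. Every $f\in\mathcal F(\Sigma)$ is entailed by $\mathcal G$, so it vanishes there. Hence $\beta$ is invariant.

Changing $\omega_y$ changes only $\sigma_{yy}$, by Assumption 1. Therefore
$$\partial_{yy}f(\Sigma)=0\qquad\text{for all }f\in\mathcal F(\Sigma). \tag{5}$$

Let $b$ be invariant, and differentiate $f(\Sigma^b(\delta,s,\gamma))=0$ at the origin. The derivative in $s$ is $(\partial_{tt}+b\,\partial_{ty}+b^2\partial_{yy})f(\Sigma)$, which gives (1) by (5). The derivatives in $\delta_w$ and $\gamma$ give (2) and (3). ∎

## B Proof of Theorem 2

Let $L$ be the linear span of $\mathcal F(\Sigma)$ over $\mathbb Q$. Let $Z$ be the set of real symmetric matrices at which all members of $L$ vanish. By faithfulness, $Z$ contains every value of $\Sigma_{\mathcal G}$.

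### B.1 Symmetries of the constraints

**Lemma 1.** *Suppose no constraint is informative. Then $Z$ is preserved by the shears $t\to y$, $w\to t$ and $w\to y$ for $w\in K$. It is also preserved by adding any symmetric matrix to the $\{t,y\}$ block.*

*Proof.* Let $\mathcal D$ consist of $\partial_{tt}$, $\partial_{ty}$, $\partial_{yy}$, $D_{t\to y}$, and $D_{w\to t},D_{w\to y}$ for $w\in K$. The coefficients of $b$ in (1)–(3) vanish, and $\beta$ solves these equations. Together with (5), this gives
$$Df(\Sigma)=0\qquad\text{for all }D\in\mathcal D,\ f\in\mathcal F(\Sigma). \tag{6}$$

We claim that $Df\in L$. For $\mathcal F_{\rm all}$ this is (6), because $Df$ has rational coefficients.

For $\mathcal F_{\rm rank}$, let $f=\det\Sigma_{A,B}$. Then $Df$ is a sum of at most two signed minors. If there is at most one, (6) proves the claim. If there are two, their sum vanishes at $\Sigma$. We show that their product also vanishes, so that each is a constraint. There are two cases.

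- *$D=\partial_{ty}$ and $t,y\in A\cap B$.* The two terms are the cofactors $c_{ty}$ and $c_{yt}$ of $\Sigma_{A,B}$. The adjugate of a singular matrix has rank at most one. So $c_{ty}c_{yt}=c_{tt}c_{yy}$ at $\Sigma$, and $c_{yy}=\partial_{yy}f(\Sigma)=0$.

- *$D=D_{u\to v}$ with $v\in A\cap B$ and $u\notin A\cup B$.* Here $v\in\{t,y\}$. Order the sets as $A=(A',v)$ and $B=(B',v)$. The two terms are $g_1=\det\Sigma_{(A',u),(B',v)}$ and $g_2=\det\Sigma_{(A',v),(B',u)}$. The Desnanot–Jacobi identity states that
$$\det\Sigma_{(A',v,u),(B',v,u)}\cdot\det\Sigma_{A',B'}=f\cdot\det\Sigma_{(A',u),(B',u)}-g_1g_2 .$$
At $\Sigma$ we have $f=0$, and $\det\Sigma_{A',B'}=\partial_{vv}f=0$ by (6). So $g_1g_2=0$.

Hence each $D\in\mathcal D$ maps $L$ into $L$.

Each $D$ generates a one-parameter group $\varphi_\gamma$, which is either a shear or the addition of $\gamma$ to one entry. For $f\in L$ and $S\in Z$, the function $f(\varphi_\gamma S)$ is a polynomial in $\gamma$. Its $j$-th derivative at zero is $D^jf(S)=0$ for every $j\ge0$. So $\varphi_\gamma S\in Z$. ∎

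### B.2 The competing graph

Construct $\mathcal G^*$ from $\mathcal G$ as follows. Rename $t,y$ as $t^*,y^*$ and declare them hidden. Add a hidden source $u$ and new observed vertices $t,y$, with parents
$$\mathrm{pa}(t)=\{t^*,u\}\cup K,\qquad \mathrm{pa}(y)=\{y^*,t^*,t,u\}\cup K .$$
This graph is admissible. We show that it entails every member of $L$.

In any model on $\mathcal G^*$, substituting the equation of $t$ into that of $y$ gives
$$t=a_1t^*+\sum_{w\in K}\delta_ww+\xi_1,\qquad y=a_2y^*+a_3t^*+\sum_{w\in K}\delta'_ww+\xi_2 .$$
Here $a_1,a_2\ne0$, and $(\xi_1,\xi_2)$ is independent of the variables of $\mathcal G$.

Multiplying one variable of a model by $a\ne0$ gives another model on the same graph: multiply its incoming coefficients and its error by $a$, and divide its outgoing coefficients by $a$. So the covariance matrix of $(x_1,\dots,x_p,a_1t^*,a_2y^*)$ is a value of $\Sigma_{\mathcal G}$, and lies in $Z$.

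The covariance matrix of $(x_1,\dots,x_p,t,y)$ arises from it by a shear $t\to y$, then shears $w\to t$ and $w\to y$, and finally an addition to the $\{t,y\}$ block. By Lemma 1 it lies in $Z$. Thus for $f\in L$, the polynomial $f\circ\Sigma_{\mathcal G^*}$ vanishes on an open set, and hence identically.

### B.3 Proof of part (a)

Fix $b$. In the true model, write $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$ and $\varepsilon_y=\varepsilon_y'+\varepsilon_y''$ as sums of independent Gaussians, each with half the variance.

Give the copy of $\mathcal G$ inside $\mathcal G^*$ the true equations, with two changes. Use the errors $\varepsilon'_t,\varepsilon'_y$ for $t^*,y^*$, and halve the coefficient of each $w\in K$ in the equation of $t^*$. The features and their ancestors are unaffected.

Put $e_0=\frac12\sum_{w\in K}\lambda_{wt}w$. By (4), the true treatment and outcome satisfy
$$t=t^*+e_0+\varepsilon''_t,\qquad y=y^*+\beta(e_0+\varepsilon''_t)+\varepsilon''_y .$$
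Equivalently,
$$t=t^*+e_0+\zeta_1,\qquad y=b\,t+y^*-b\,t^*+(\beta-b)e_0+\zeta_2, \tag{7}$$
where $\zeta_1=\varepsilon''_t$ and $\zeta_2=(\beta-b)\varepsilon''_t+\varepsilon''_y$.

The pair $(\zeta_1,\zeta_2)$ is independent of the copy of $\mathcal G$ and has a positive definite covariance matrix $M$. Choose $\rho$ with $M_{12}^2/M_{22}<\rho<M_{11}$. We reproduce the law of this pair in $\mathcal G^*$ as follows:

- give $u$ variance $\rho$, with coefficient $1$ into $t$ and $M_{12}/\rho$ into $y$;
- give the new $t$ and $y$ the positive error variances $M_{11}-\rho$ and $M_{22}-M_{12}^2/\rho$.

With the remaining coefficients read from (7), we obtain a parameter $\Phi(\theta,b)$ of $\mathcal G^*$ whose covariance matrix is $\Sigma$. The only directed path from $t$ to $y$ is the edge $t\to y$, so the effect is $b$.

Delete any edges whose coefficient is zero. The resulting graph still entails $L$, so the model is $\mathcal F$-faithful. Each edge $w\to t$ with $w\in K$ has coefficient $\lambda_{wt}/2\ne0$, so the model is admissible. ∎

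### B.4 Proof of part (b)

Here $L=I(\mathcal G)$. Section B.2 gives $L\subseteq I(\mathcal G^*)$. Since $\Sigma$ is a value of $\Sigma_{\mathcal G^*}$, also $I(\mathcal G^*)\subseteq L$. By (F1), the two graphs have the same dimension $d$.

Choose $d$ entries $\sigma_J$ of $\Sigma_{\mathcal G}$ that are algebraically independent polynomials. Since $\theta$ is generic, their values at $\theta$ are algebraically independent, and their Jacobian at $\theta$ has rank $d$. Let $b$ be transcendental over the field generated by the entries of $\Sigma$. This excludes countably many values.

With $\rho$ held fixed, $\Phi$ is smooth near $(\theta,b)$. Write $\beta^*$ for the effect in $\mathcal G^*$. For all nearby $(\theta',b')$,
$$\Sigma_{\mathcal G^*}(\Phi(\theta',b'))=\Sigma_{\mathcal G}(\theta'),\qquad \beta^*(\Phi(\theta',b'))=b'.$$
By the chain rule, the map $\theta^*\mapsto(\sigma_J,\beta^*)$ on the parameters of $\mathcal G^*$ has rank $d+1$ at $\Phi(\theta,b)$. Adjoin a subset $\tau$ of the coordinates of $\theta^*$ so that $(\sigma_J,\beta^*,\tau)$ is a local chart with a box as its range.

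The Jacobian of $\Sigma_{\mathcal G^*}$ has rank at most $d$ everywhere. So in this chart, $\Sigma_{\mathcal G^*}$ depends on $\sigma_J$ alone. Keep $\sigma_J$ and $\beta^*=b$ fixed, and move $\tau$ slightly so that its entries are algebraically independent over $\mathbb Q(\sigma_J,b)$. The covariance matrix remains $\Sigma$, the effect remains $b$, and the variances remain positive.

The chart coordinates are now algebraically independent. They are rational polynomials in $\theta^*$, and there are as many of them as parameters. Hence $\theta^*$ is generic. ∎

## C Proof of Theorem 3

Setting the new coefficients to zero shows that $I(\mathcal G^+)\subseteq I(\mathcal G)=\mathcal F_{\rm all}(\Sigma)$. By (F1) and (F2), the two dimensions are equal if and only if $\mathcal G^+$ entails every constraint, and otherwise $\dim\mathcal G^+$ is larger. By Corollary 1, it suffices to show that $\mathcal G^+$ entails every constraint if and only if no constraint is informative.

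Let $u$ be the new hidden vertex. By Assumption 1 and (4), a value of $\Sigma_{\mathcal G^+}$ arises from a value of $\Sigma_{\mathcal G}$ by shears $t\to y$ and $w\to y$, followed by adding the contribution of $u$ to the $\{t,y\}$ block. If no constraint is informative, Lemma 1 therefore shows that $\mathcal G^+$ entails every constraint.

Conversely, suppose $\mathcal G^+$ entails $f\in\mathcal F_{\rm all}(\Sigma)$. Extend $\theta$ by $\omega_u=0$, $\lambda_{ut}=\lambda_{uy}=1$, and zero on the other new edges. Differentiate $f\circ\Sigma_{\mathcal G^+}\equiv0$ at this point.

The derivatives in $\lambda_{ty}$ and $\lambda_{wy}$ give $D_{t\to y}f(\Sigma)=0$ and $D_{w\to y}f(\Sigma)=0$. The derivative in $\omega_u$, together with (5), gives (1) with $b=\beta+1$. Since $\beta$ also solves (1), we get $\partial_{ty}f(\Sigma)=0$. So $f$ is not informative. ∎

## D Proof of Theorem 4

### D.1 The threshold

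Let $q=p+2$ and $d=q-k$. The stated inequality is equivalent to
$$d\ge1\quad\text{and}\quad q+2r+1\le d(d+1)/2. \tag{8}$$
By Theorem 3, we must show that (8) holds if and only if $\dim\mathcal H_r^+>\dim\mathcal H_r$.

In both graphs,
$$\Sigma=R\,\Gamma R^\top,\qquad R=(I-C)^{-1},\qquad \Gamma=\Lambda\Lambda^\top+\Psi .$$
Here $C_{vu}=\lambda_{uv}$ for observed edges, and $\Lambda$ is a free $q\times k$ matrix. The matrix $\Psi$ has free diagonal entries $\psi_v$. Its only off-diagonal entry is $\psi_{ty}$, which is zero in $\mathcal H_1$ and free in the other three graphs. The original parameters fill a set with non-empty interior in these coordinates, so we may use them to compute dimensions.

If $d\le0$, the matrices $\Lambda\Lambda^\top$ fill an open set, and the dimensions are equal. Assume $d\ge1$ and that $\Lambda$ has rank $k$. A variation of the parameters satisfies
$$R^{-1}\dot\Sigma R^{-\top}=\dot\Lambda\Lambda^\top+\Lambda\dot\Lambda^\top+\dot\Psi+\dot CR\Gamma+(\dot CR\Gamma)^\top .$$

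Let $N$ be a $d\times q$ matrix whose kernel is the column space of $\Lambda$, and let $\nu_v$ be its columns. Every $N$ of rank $d$ occurs in this way. The map $S\mapsto NSN^\top$ on symmetric matrices has kernel $\{\dot\Lambda\Lambda^\top+\Lambda\dot\Lambda^\top\}$. So the rank of the Jacobian is the dimension of this kernel, which is the same for both graphs, plus the dimension of the image $T$ of the remaining terms.

Write $a\odot a'=aa'^\top+a'a^\top$, and abbreviate the index $x_i$ to $i$. Since $N\Gamma=N\Psi$, the space $T$ is spanned by:

- the $q$ squares $\nu_v\odot\nu_v$, from the diagonal of $\Psi$;
- $\nu_t\odot\nu_i$ for $i\le r$, from the edges $x_i\to t$;
- $\nu_y\odot\big(\psi_t\nu_t+\psi_{ty}\nu_y+\sum_{i\le r}\lambda_{it}\psi_i\nu_i\big)$, from the edge $t\to y$;
- $\nu_t\odot\nu_y$, except in $\mathcal H_1$;
- $\nu_y\odot\nu_1$, only in $\mathcal H_2^+$.

This list has $q+2r$ members for $\mathcal H_r$ and $q+2r+1$ for $\mathcal H_r^+$. They lie in a space of dimension $d(d+1)/2$.

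**Case $d\ge r+2$.** Take $\nu_1,\dots,\nu_r,\nu_t,\nu_y$ linearly independent, and all $\lambda_{it},\psi_v$ non-zero. The symmetric products of these vectors are linearly independent. Hence so are the listed matrices that involve only these vectors.

Squares span all symmetric matrices. We can therefore choose each remaining column so that its square enlarges the span, until the span is full. A small perturbation gives $N$ rank $d$ without reducing the dimension of the span.

The maximal dimensions of $T$ for the two graphs are thus
$$\min\{q+2r,\ d(d+1)/2\}\qquad\text{and}\qquad\min\{q+2r+1,\ d(d+1)/2\}.$$
They differ exactly when (8) holds.

**Case $1\le d\le r+1$.** Condition (8) fails, because $d(d-1)/2\le3<k+2r+1$. We show that $T$ is already full for $\mathcal H_r$. If $d\le2$, three squares suffice, and $q\ge3$. If $d=3$, then $r=2$. Take $\nu_1,\nu_2,\nu_t$ to be a basis and $\nu_y=\nu_1+\nu_2$. The four squares, together with $\nu_t\odot\nu_1$ and $\nu_t\odot\nu_2$, span all six dimensions. So the two graphs have the same dimension.

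### D.2 Absence of rank constraints

Let $p\le2k-1$ and $|A|=|B|$. Pair the elements of $A\setminus B$ with those of $B\setminus A$. There are at most $\lfloor q/2\rfloor\le k$ pairs.

Assign a different hidden source to each pair, with coefficient one into both members. Set all other coefficients to zero and all variances to one. Then $\Sigma_{A,B}$ is a permutation matrix, so its determinant is non-zero. Hence $\mathcal H_r$ entails no minor, and none vanishes in a generic model. Corollary 1 gives $\mathrm{Id}_{\mathcal F_{\rm rank}}(\Sigma)=\mathbb R$. ∎

## E Proof of Theorem 5

Call a triple *good* if $f(\Sigma)=0\ne Q(\Sigma)$. By Corollary 1, a good triple exists if and only if the effect is identified. Every polynomial $g$ satisfies $g(\hat\Sigma)=g(\Sigma)+O_{\mathbb P}(n^{-1/2})$. So, with probability tending to one, a fixed triple is accepted if it is good and rejected otherwise.

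Suppose the effect is identified. Only finitely many triples precede the first good one. Provided the budget eventually reaches that triple, it is selected with probability tending to one. The output is then
$$-P(\Sigma)/Q(\Sigma)+O_{\mathbb P}(n^{-1/2})=\beta+O_{\mathbb P}(n^{-1/2}),$$
by Theorem 1.

Suppose the effect is not identified. For $\mathcal F_{\rm rank}$ the list is finite, so all triples are rejected with probability tending to one.

For $\mathcal F_{\rm all}$ we let the budget grow slowly, in the manner of Cover (1973). Up to renaming hidden vertices, there are countably many admissible graphs with $\dim\mathcal G^+=\dim\mathcal G$. Let $\mu$ be a probability measure on the disjoint union of their parameter spaces, with a positive density on each. Let $\pi_{m,n}(\theta)$ be the probability that one of the first $m$ triples is accepted at sample size $n$.

For fixed $m$ and generic $\theta$, we have $\pi_{m,n}(\theta)\to0$. We can therefore choose $n_1<n_2<\cdots$ such that
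$$\mu\Big\{\theta:\ \sup_{n\ge n_m}\pi_{m,n}(\theta)>1/m\Big\}\le2^{-m}.$$
Set $m_n=m$ for $n_m\le n<n_{m+1}$, and $m_n=0$ for $n<n_1$. Then $m_n\to\infty$, as the identified case requires. By the Borel–Cantelli lemma, $\pi_{m_n,n}(\theta)\to0$ for $\mu$-almost every $\theta$, and hence for almost every $\theta$ in each of these graphs. ∎
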